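# Inference rates at a power-law degenerate Darcy minimum without radial symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a linear conductivity functional in the nonlinear Darcy experiment on the unit ball of $\mathbb R^d$. The source is a multiple of $|x|^{p-2}$ with $p\ge4$ even, and the weight of the functional is nonzero at the center. Schubr found the minimax rate for radial conductivities, and it is parametric when $d>2p$. We treat the full Sobolev ball about the constant conductivity, with any radius and sufficiently large smoothness $s$. For $d<2p-4$, which includes dimensions two and three, the radial rate $N^{-(2s+d)/(4s+4p)}$ persists up to constants. For $d\ge\max(2p-4,5)$ the risk is $N^{-s/(2s+4)+o(1)}$. This is polynomially slower than the radial and linearized rates and is never parametric. The minimax exponent is thus determined for every pair $(d,p)$ except $(4,4)$, where our bounds do not match. Exit-time estimates give the upper bounds, and repeated folding of a thin tube of flow lines gives the new lower bound.

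## 1 Experiment and results

A nonradial change of conductivity can split a degenerate minimum of the potential into several critical points, or into a sphere of them. An estimator on a full Sobolev ball has to cope with all the resulting flows. For large smoothness, we show that they do not affect the rate at a minimum of order $p$ when $d<2p-4$. In all other cases with $d\ge5$ they determine the exponent, however small the ball is.

Let $\Omega=B_1\subset\mathbb R^d$ with $d\ge2$, where $B_\rho$ is the ball of radius $\rho$ about zero. For an even integer $p\ge4$ set

$$\nu=p-2,\qquad g(x)=(d+\nu)|x|^{\nu},\qquad u_0(x)=\frac{|x|^p-1}{p}.$$

Write $L_f=\operatorname{div}(f\nabla\,\cdot\,)$ with Dirichlet boundary conditions, and $u_f=L_f^{-1}g$. The conductivity $f=1$ has potential $u_0$. We observe $Y=u_f+N^{-1/2}\mathbb W$, where $\mathbb W$ is white noise on $L^2(\Omega)$.

Given $\psi\in C_c^\infty(\Omega)$ with $\psi(0)\ne0$ and any $\eta>0$, define

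$$\mathcal F=\{f:\|f-1\|_{H^s(\Omega)}\le\eta,\ f\ge\tfrac12\},\qquad \mathfrak R_N=\inf_{\widehat\Phi}\sup_{f\in\mathcal F}\mathbb E_f\Big|\widehat\Phi-\int_\Omega f\psi\Big|.$$

The constraint $f\ge1/2$ is automatic for small $\eta$. All rates refer to $N\to\infty$ with the other quantities fixed.

**Theorem 1.** *If $d<2p-4$ and $s\ge32p(d+2)$, then*

$$\mathfrak R_N\asymp N^{-(2s+d)/(4s+4p)}.$$

**Theorem 2.** *If $d\ge2p-4$ and $s\ge d+p$, then*

$$\mathfrak R_N\le CN^{-s/(2s+4)}\times\begin{cases}\sqrt{\log N},&d=2p-4,\\1,&d>2p-4.\end{cases}$$

*If in addition $d\ge5$, then $\mathfrak R_N=N^{-s/(2s+4)+o(1)}$.*

The smoothness thresholds are not optimized, and we do not identify the factor $N^{o(1)}$. The only pair whose exponent is left open is $d=p=4$. There we obtain

$$cN^{-(s+2)/(2s+8)}\le\mathfrak R_N\le CN^{-s/(2s+4)}\sqrt{\log N},$$

and the two exponents differ by $2/((s+2)(s+4))$.

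The closest result is that of Schubr [10]. In the experiment linearized at $f=1$, and in the nonlinear experiment with radial $f$ and large $s$, the rates found there are $N^{-(2s+d)/(4s+4p)}$, $\sqrt{\log N/N}$ and $N^{-1/2}$ for $d<2p$, $d=2p$ and $d>2p$ respectively. On the full ball, [10] gives these rates as lower bounds only. Theorem 1 supplies the matching upper bound when $d<2p-4$. Theorem 2 raises the lower bound by a power of $N$ when $d\ge\max(2p-4,5)$, so the transition at $d=2p$ does not survive on the full ball.

The degenerate problem was posed by Liu, Chang and Hu [5, §6], whose theory assumes a positive source and a nondegenerate minimum. They observed that conductivities near a reference can be harder than the reference itself [5, Proposition 3.6]. They also proved that the parametric rate persists on small full balls when their effective dimension exceeds four and $s$ is large [5, Theorem 3.7]. By Theorem 2, no dimension gives such persistence here. We use their one-step estimator, their linearization estimate, and their device of prescribing a change of potential and solving for the conductivity. The link between information and integrals along flow lines is due to Nickl and Paternain [7].

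Characteristic and energy methods for this equation go back to Richter [9] and Ito and Kunisch [3]. Our commutator estimates are variants of those in [2, 4]. Folding a flattened region by a small oscillation is Newhouse's method of creating horseshoes [6], and alternating sine shears are a standard mixing model [8]. The work in Section 4 is to realize such shears in the gradient flow of a Darcy potential, with the source fixed and $f$ close to one in $H^s$.

## 2 Stability from exit times

From now on $s\ge d+p$, so that $H^s\subset C^p$. Constants in this section are uniform over $f\in\mathcal F$. By elliptic regularity, $u_f$ is bounded in $H^{s+1}$, and $L_f^{-1}:H^j\to H^{j+2}\cap H_0^1$ is bounded for $j=0,1$. Put

$$b=\nabla u_f,\qquad J=fb,\qquad A_fh=-L_f^{-1}\operatorname{div}(hb).$$

Thus $\operatorname{div}J=g$, and $A_f$ is the derivative of the forward map.

Hopf's lemma and the compactness of $\mathcal F$ in $C^2(\overline\Omega)$ give an open ball $D$ about zero with $\operatorname{supp}\psi\subset D\Subset\Omega$ and $x\cdot J\ge c>0$ on $\overline\Omega\setminus D$. Fix $\chi_0\in C_c^\infty(\Omega)$ equal to one near $\overline D$.

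**Proposition 1.** *Let $f\in\mathcal F$, $0<\delta\le1/2$, $\|h\|_{H^s}\le1$ and $\|A_fh\|_2\le\delta$. Then*

$$\|h\|_{C^1}\le C\delta^{(s-1-d/2)/(s+p)}.\tag{1}$$

*Moreover $\|h\|_{L^1(D)}\le C\omega(\delta)$, where*

$$\omega(\delta)=\begin{cases}\delta^{(s+d/2)/(s+p)},&d<2\nu\text{ and }s\ge32p(d+2),\\ \delta^{s/(s+2)}\sqrt{\log(1/\delta)},&d=2\nu,\\ \delta^{s/(s+2)},&d>2\nu.\end{cases}$$

The proof needs some facts about the flow $\phi_t$ of $J$ that hold whatever its critical points are. Let $\tau(x)$ be the exit time from $D$ of the orbit of $x$. Backward orbits stay in $D$. Hence

$$E_t=\{x\in D:\tau(x)>t\}=\phi_{-t}(D)$$

is a $C^1$ domain, and $J$ points outward on its boundary. Let $P$ be the Taylor polynomial of $b$ at zero of degree $\nu$, and set

$$K(\rho)=1+\rho^{1-p}\sup_{B_\rho}|P|,\qquad \mu=\frac1{(d+2)(2\nu+1)}.$$

The number $K(\rho)$ compares the flow at scale $\rho$ with the radial flow. For $\rho\ge a$ we have $(a/\rho)^{p-1}K(a)\le K(\rho)\le CK(a)$.

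**Lemma 1.** *Let $t>0$ and $r=t^{-1/\nu}$. For $0<a\le r$ and $\theta\in C^1(\overline D)$,*

$$|E_t|\le Cr^d,\qquad\int_{E_t}g\le Cr^{d+\nu},\qquad\int_Dg\tau=|D|,\tag{2}$$

$$\|\theta\|_{L^1(D)}\le\int_D(\tau\wedge t)\,|\operatorname{div}(\theta J)|+Cr^{d/2}\|\theta\|_{L^2(D)},\tag{3}$$

$$|E_t|\le Cr^d\,(r/a)\,K(a)^{-\mu}.\tag{4}$$

*Proof.* Liouville's formula gives $\frac{d}{dt}|E_t|=-\int_{E_t}g$. Among sets of a given volume, a ball about zero minimizes the integral of $g$. Therefore $\frac d{dt}|E_t|\le-c|E_t|^{1+\nu/d}$, which gives the first bound in (2). Since $\int_{E_t}g$ decreases in $t$, it is at most $2|E_{t/2}|/t$. This is the second bound. Integrating Liouville's formula over all $t$ gives the identity.

In the same way,

$$\frac d{dt}\int_{E_t}|\theta|=-\int_{E_t}\operatorname{div}(|\theta|J)\ge-\int_{E_t}|\operatorname{div}(\theta J)|.$$

Integration in time and Cauchy–Schwarz on $E_t$ prove (3).

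For (4), let $\rho\ge r$ and $E=E_t\cap B_\rho$. On $B_\rho\cap D$ we have $|b-P|\le C\rho^{p-1}$, and so $|u_f-u_f(0)|\le CK(\rho)\rho^p$. Let $\tilde u$ be $u_f-u_f(0)$ truncated above and below at this level. Then $J\cdot\nabla\tilde u$ is nonnegative, and it equals $f|b|^2$ on $E$. The flux of $J$ through $\partial E_t$ is nonnegative, with total $\int_{E_t}g$. The divergence theorem therefore gives

$$\int_Ef|b|^2\le\int_{E_t}J\cdot\nabla\tilde u\le2\|\tilde u\|_\infty\int_{E_t}g\le CK(\rho)\rho^{d+2p-2}.$$

The same bound follows for $\int_E|P|^2$.

The Brudnyi–Ganzburg inequality [1] states that $\sup_{B_\rho}|P|\le(4d|B_\rho|/|E'|)^\nu\sup_{E'}|P|$ for polynomials of degree at most $\nu$ and sets $E'\subset B_\rho$ of positive measure. Apply it to the subset of $E$ where $|P|^2$ is at most twice its mean over $E$. This subset has measure at least $|E|/2$, so

$$(K(\rho)-1)^2\le C(\rho^d/|E|)^{2\nu+1}K(\rho).$$

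As $|E|\le C\rho^d$ and $p-1\le2\nu+1$, it follows that

$$|E|\le C\rho^dK(\rho)^{-1/(2\nu+1)}\le C\rho^d(\rho/a)K(a)^{-1/(2\nu+1)}.$$

By (2) we also have $|E_t\setminus B_\rho|\le Cr^d(r/\rho)^\nu$. The choice $\rho=rK(a)^\mu$ proves (4). □

*Proof of Proposition 1.* Put

$$a=\delta^{1/(s+p)},\qquad \theta=h/f,\qquad v=A_fh,\qquad F=\operatorname{div}(\theta J)=-L_fv.$$

The Sobolev norms of $\theta$ and $h$ up to order $s$ are comparable. Multiplying the last equation by $\theta$ gives

$$\frac12\int_\Omega g\theta^2+\frac12\int_{\partial\Omega}\theta^2\,x\cdot J=-\int_\Omega vL_f\theta-\int_{\partial\Omega}f\theta\,\partial_nv.$$

The trace and interpolation inequalities give

$$\|\partial_nv\|_{L^2(\partial\Omega)}^2\le C\|v\|_{H^1}\|v\|_{H^2}\le C\|v\|_2\|v\|_{H^3}\le C\delta\|h\|_{H^2}.$$

Since $x\cdot J\ge c$ on the boundary, we obtain $\int gh^2\le C\delta\|h\|_{H^2}\le C\delta\|h\|_2^{1-2/s}$.

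Now use the scaled Sobolev inequality

$$\|h\|_{C^j}\le Ca^{-j-d/2}(\|h\|_2+a^s\|h\|_{H^s}),\qquad j=0,1.\tag{5}$$

For a small fixed $c$ it gives $\|h\|_{L^2(B_{ca})}\le\frac12(\|h\|_2+a^s)$. Outside $B_{ca}$ we have $g\ge(ca)^\nu$. Therefore $\|h\|_2^2\le Ca^{2s}+Ca^{s+2}\|h\|_2^{1-2/s}$, which forces $\|h\|_2\le Ca^s$. Together with (5) this proves (1). Interpolation also gives

$$\|h\|_{H^j}\le Ca^{s-j},\qquad0\le j\le s.\tag{6}$$

*The case $d<2\nu$.* Let $k=16/\mu$. The assumption on $s$ gives $s>k+1+d/2$, so $b$ is bounded in $C^{k+1}$. Let $a\le\rho\le1$ and $Q=K(a)(\rho/a)^{p-1}\ge1$. Taylor's theorem and the equivalence of norms on polynomials give $|\nabla^jb|\le CK(\rho)\rho^{p-1-j}$ on $B_\rho$ for $j\le k+1$. By Leibniz's rule and (6),

$$\|\nabla^kF\|_{L^2(B_\rho)}\le CQa^{s+\nu-k}.$$

Also $|\int Fz|=|\int vL_fz|\le C\delta\|\nabla^2z\|_2$ for $z\in C_c^\infty(B_\rho)$. Interpolation between $H^{-2}$ and $H^k$ on the unit ball, rescaled to $B_\rho$, yields

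$$\|F\|_{L^2(B_\rho)}\le C\big(\lambda^{-2}\delta+\lambda^k\|\nabla^kF\|_{L^2(B_\rho)}\big),\qquad0<\lambda\le\rho.$$

With $\lambda=aQ^{-1/(k+2)}$ this becomes

$$\|F\|_{L^2(B_\rho)}\le Ca^{s+\nu}\big(K(a)(\rho/a)^{p-1}\big)^{2/(k+2)}.\tag{7}$$

The last factor is offset by shorter exit times. Let $S_0=D\cap B_a$ and $S_i=D\cap B_{2^ia}\setminus B_{2^{i-1}a}$ for $i\ge1$. For $t\le T=a^{-\nu}$ we have $r=t^{-1/\nu}\ge a$. By (2) and (4), the measure of $E_t\cap S_i$ is at most a constant times each of

$$r^d,\qquad r^d(r/a)2^{-i},\qquad r^d(r/a)K(a)^{-\mu}.$$

Take their geometric mean with weights $\frac12,\frac14,\frac14$. Since $d+\frac12<2\nu$,

$$\|\tau\wedge T\|_{L^2(S_i)}^2=\int_0^T2t\,|E_t\cap S_i|\,dt\le Ca^{d-2\nu}\big(2^iK(a)^\mu\big)^{-1/4}.$$

Apply (3) at time $T$, using (6) and using (7) with $\rho=\min(2^ia,1)$. We get

$$\|\theta\|_{L^1(D)}\le Ca^{s+d/2}\Big(1+\sum_{i\ge0}\big(K(a)2^{i(p-1)}\big)^{2/(k+2)}\big(2^iK(a)^\mu\big)^{-1/8}\Big).$$

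The sum is bounded because $2/(k+2)<\mu/8$ and $\mu(p-1)\le1$. This proves the first case.

*The case $d\ge2\nu$.* Let $R=\delta^{-1/(s+2)}$. Extend $\theta$ and $J$ boundedly to $H^s(\mathbb R^d)$, extend $g|_\Omega$ to a test function on $\mathbb R^d$, and write $\mathcal T=J\cdot\nabla+g$. Let $\Pi$ be the Fourier multiplier with symbol $\chi(\xi/R)$, where $\chi\in C_c^\infty$ is radial and equals one near zero. Then $\|\theta-\Pi\theta\|_2\le CR^{-s}$.

From $|\nabla\chi(\xi)|\le C|\xi|^{s-1}$ we get

$$|\chi(\xi/R)-\chi(\xi'/R)|\,|\xi'|\le CR^{-s}\big(|\xi-\xi'||\xi'|^s+|\xi-\xi'|^s|\xi'|\big).$$

The Fourier transforms of $\nabla J$ and $\nabla\theta$ are bounded in $L^1$. Young's inequality thus gives $\|[J\cdot\nabla,\Pi]\theta\|_2\le CR^{-s}$. The same bound holds for $[g,\Pi]\theta=(1-\Pi)(g\theta)-g(1-\Pi)\theta$.

The function $\chi_0\mathcal T\theta=-\chi_0L_fv$ has $H^{-2}(\mathbb R^d)$ norm at most $C\delta$. Its image under $\Pi$ therefore has $L^2$ norm at most $CR^2\delta=CR^{-s}$. The function $(1-\chi_0)\mathcal T\theta$ is bounded in $L^2$ and vanishes near $\overline D$. By rapid decay of the kernel, its image is $O(R^{-s})$ on $D$. Altogether,

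$$\|\operatorname{div}(J\,\Pi\theta)\|_{L^2(D)}\le CR^{-s}.$$

Apply (3) to $\Pi\theta$ at time $T=R^s$. Its last term is $O(R^{-s})$ because $d\ge2\nu$. By (2),

$$\|\tau\wedge T\|_{L^2(D)}^2\le C+C\int_1^Tt^{1-d/\nu}\,dt.$$

This is bounded for $d>2\nu$ and is $O(\log(1/\delta))$ for $d=2\nu$. Cauchy–Schwarz completes the proof. □

## 3 Lower bounds from one scale and from rough flow integrals

If $f,f+h\in\mathcal F$ and $v=u_{f+h}-u_f$, then $v-A_fh=-L_f^{-1}\operatorname{div}(h\nabla v)$. As in [5, §4.2], duality with $H^2\cap H_0^1$ gives

$$\|v-A_fh\|_2\le C\|h\|_{C^1}\|v\|_2.\tag{8}$$

Fix a sufficiently small $\eta'\le\eta/2$ and let $\mathcal F'=\{f:\|f-1\|_{H^s}\le\eta'\}$. Suppose that $f\in\mathcal F'$, $\|h\|_{H^s}\le1$ and $\|A_fh\|_2\le N^{-1/2}$. Then $f$ and $f+\eta'h$ lie in $\mathcal F$. By (8) their potentials differ by at most $2\eta'N^{-1/2}$ in $L^2$. Le Cam's two-point inequality gives

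$$\mathfrak R_N\ge c\Big|\int h\psi\Big|.\tag{9}$$

The lower bound in Theorem 1 and the one stated for $d=p=4$ come from the radial alternatives of [10]. Take $f=1$ and $h=a^{s-d/2}\zeta(x/a)$, where $\zeta\ge0$ is a small radial bump in $B_1$. Then $\nabla A_1h=-h\nabla u_0$, so $\|A_1h\|_2\le a^{s+p}$. Also $|\int h\psi|\asymp a^{s+d/2}$. Choosing $a=N^{-1/(2s+2p)}$ in (9) gives $\mathfrak R_N\ge cN^{-(2s+d)/(4s+4p)}$.

For Theorem 2 we use the flow integral

$$w_f(x)=\int_0^{\tau(x)}(f\psi)(\phi_tx)\,dt,\qquad x\in D.$$

After a change of time, this is the integral of $\psi$ along the forward orbit of $\nabla u_f$ from $x$. By (2) it is bounded in $L^1$ on each compact subset of $D\setminus\{0\}$, uniformly in $f$. Fix a radial $\varphi\in C_c^\infty(B_1)$ of integral one, and write $\varphi_R=R^d\varphi(R\,\cdot)$.

**Lemma 2.** *Let $U\subset D\setminus\{0\}$ be compact and let $R=N^{1/(2s+4)}$. For large $N$ and every $f\in\mathcal F'$,*

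$$\mathfrak R_N\ge c_UR^{-s}\big(\|w_f-\varphi_R*w_f\|_{L^1(U)}-C_UR^{-1}\big).$$

*Proof.* Let $\zeta=1_U\operatorname{sgn}(w_f-\varphi_R*w_f)$ and $F=\zeta-\varphi_R*\zeta$. Then $F$ is supported in $D$ and $|F|\le C_Ug$. Extend $J$, with bounded $C^2$ norm, to a slightly larger ball $\Omega'$ such that $x\cdot J$ and $\operatorname{div}J$ are positive on $\overline{\Omega'}\setminus\Omega$. On $\Omega'$ define

$$\theta(x)=\int_0^\infty F(\phi_{-t}x)\exp\Big(-\int_0^t\operatorname{div}J(\phi_{-t'}x)\,dt'\Big)dt.$$

Since $|F|\le C_U\operatorname{div}J$, we have $|\theta|\le C_U$.

The exponential is the Jacobian of $\phi_{-t}$. Hence, for bounded $G$, the integral $\int\theta G$ equals the pairing of $F$ with the integral of $G$ along forward orbits in $\Omega'$. Almost every orbit exits, by (2). Taking $G=J\cdot\nabla z$ with $z\in C_c^\infty(\Omega')$, and then $G=f\psi$, gives

$$\operatorname{div}(\theta J)=F\ \text{ in }\Omega',\qquad\int\theta f\psi=\int Fw_f=\|w_f-\varphi_R*w_f\|_{L^1(U)}.$$

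Put $h=R^{-s}f\,(\varphi_R*\theta)$ on $\Omega$. Then $\|h\|_{H^s}\le C_U$ and $R^s\int h\psi=\int\theta f\psi+O(R^{-1})$.

It remains to bound $A_fh$. Because $\varphi$ is radial, $x\varphi(x)=\nabla\Psi(x)$ for some $\Psi\in C_c^\infty(B_1)$. Write $\Psi_R=R^d\Psi(R\,\cdot)$. Taylor expansion of $J$ about the integration variable gives, uniformly on $\Omega$,

$$(\varphi_R*\theta)J=\varphi_R*(\theta J)+R^{-2}\sum_i\partial_i\big(\Psi_R*(\theta\,\partial_iJ)\big)+O(R^{-2}).$$

Pair this with $\nabla z$, where $z\in H^2\cap H_0^1(\Omega)$. The first term gives $-\int\zeta\,\varphi_R*(z-\varphi_R*z)$. This is $O(R^{-2}\|z\|_{H^2})$ since $\varphi$ is even. The second term obeys the same bound after one integration by parts, because $\Psi_R*(\theta\,\partial_iJ)$ is bounded and the trace of $\nabla z$ is controlled by $\|z\|_{H^2}$. Thus

$$|\langle A_fh,L_fz\rangle|=\Big|\int h\,b\cdot\nabla z\Big|\le C_UR^{-s-2}\|z\|_{H^2}.$$

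So $\|A_fh\|_2\le C_UN^{-1/2}$, and (9) applies to a fixed multiple of $h$. □

The next statement, proved in Section 4, provides conductivities for which this bound is nearly $R^{-s}$.

**Proposition 2.** *Let $d\ge5$ and $M=\lceil s\rceil+14$. For every even $n\ge2$ there are a closed annulus $U\subset D\setminus\{0\}$ and a constant $c_n>0$ with the following property. For each sufficiently small $\varepsilon>0$ there is $f\in\mathcal F'$ such that*

$$\|w_f-\tilde w\|_{L^1(U)}\ge c_n\varepsilon^{2M+d+1}$$

*for every $\tilde w\in C^1(U)$ with $|\nabla\tilde w|\le\varepsilon^{-n/10}$.*

The exponent $2M+d+1$ does not depend on $n$. The local $L^1$ bound on $w_f$ gives $|\nabla(\varphi_R*w_f)|\le C_UR^{d+1}$ on $U$. For large $N$ we may therefore take $\varepsilon=R^{-10(d+2)/n}$ and $\tilde w=\varphi_R*w_f$. Put $C_0=10(d+2)(2M+d+1)$. For every even $n>C_0$, Lemma 2 yields

$$\mathfrak R_N\ge c_n'R^{-s-C_0/n}\qquad\text{for all large }N.$$

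Since $n$ is arbitrary, this is the lower bound in Theorem 2.

## 4 Folding a thin tube of flow lines

We steer a tube of orbits slowly along a sphere of nearly critical points. Two transverse directions take turns expanding and contracting. Each time the tube is flat, a very small ripple in the conductivity folds it. The folds multiply the frequency of $w_f$, while the initial volume of the tube is a power of $\varepsilon$ that does not depend on their number.

Fix $n$ and put

$$\ell=\log(1/\varepsilon),\qquad\Lambda=\varepsilon^{-1/10},\qquad S=n\pi+10.$$

Constants in this section may depend on everything except $\varepsilon$, and $\varepsilon$ is always sufficiently small.

*The background.* A harmonic polynomial $H$ of small $C^{\lceil s\rceil+3}(\overline\Omega)$ norm can be added to the potential on $D$. To see this, let $\bar u=u_0+\chi_0H$. The orbits of $\nabla\bar u$ cross $\overline\Omega\setminus D$ transversally in bounded time. Integrate

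$$\operatorname{div}\big((\bar f-1)\nabla\bar u\big)=-\Delta(\chi_0H)$$

along them, starting from $\bar f=1$ on $\overline D$. The right side is small and vanishes near $\overline D$. We obtain a smooth $\bar f$ with $u_{\bar f}=\bar u$ and $\|\bar f-1\|_{H^s}\le\eta'/2$.

Write $x=(x_1,x_2,x')$ with $x'=(x_3,\dots,x_d)$. We use

$$H=\frac\beta2x_3(x_1^2-x_2^2)+\frac{\rho^\nu}4\big((d-2)(x_1^2+x_2^2)-2|x'|^2\big)+\kappa\rho^2V(x'/\rho),\qquad\kappa=\frac{\beta\rho}{2M\ell}.$$

Here $\beta>0$ is small and fixed. The harmonic polynomial $V$ on $\mathbb R^{d-2}$ and then the small radius $\rho$ are chosen below, independently of $\varepsilon$. Since $\kappa\to0$, the polynomial $H$ is admissible. On $D$ the field $\bar b=\nabla\bar u$ equals $(\alpha_1x_1,\alpha_2x_2,\bar b')$, where

$$\alpha_{1,2}=|x|^\nu+\tfrac{d-2}2\rho^\nu\pm\beta x_3,\qquad\bar b'=(|x|^\nu-\rho^\nu)x'+\tfrac\beta2(x_1^2-x_2^2)e+\kappa\rho\nabla V(x'/\rho),\tag{10}$$

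and $e$ is the unit vector in the $x_3$ direction.

To choose $V$, take a smooth function $y_1^0$ on $[0,S]$ that equals $\frac12\cos\sigma$ on $[0,n\pi]$ and has values in $[\frac14,\frac12]$ on $[n\pi,S]$. Since $d\ge5$, the formula

$$y^0(\sigma)=\Big(y_1^0,\ \sqrt{1-(y^0_1)^2}\,\cos\frac\sigma S,\ \sqrt{1-(y_1^0)^2}\,\sin\frac\sigma S,\ 0,\dots,0\Big)$$

defines a regular embedded arc in the unit sphere of $\mathbb R^{d-2}$.

This arc is a gradient orbit of a smooth function on the sphere. Indeed, prolong it slightly, prescribe the value $\int_0^\sigma|dy^0/d\sigma|^2$ along it, extend constantly along the normal fibers of a tubular neighborhood, and cut off. Approximate this function in $C^2$ by a finite sum of spherical harmonics, and let $V$ be the harmonic extension of that sum. For a good enough approximation, the spherical gradient of $V$ has a regular embedded orbit $\tilde y$ with $|\tilde y-y^0|<1/(200MS)$ on $[0,S]$.

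Let $\Gamma=C_{d,p}\rho^\nu$ be an upper bound on $B_{2\rho}$, valid for small $\kappa$, for both $|x|^\nu+\frac{d-2}2\rho^\nu$ and the operator norm of $\partial_{x'}\bar b'$. Because $\nu\ge2$, we can take $\rho$ so small that

$$\Gamma\le\frac{\beta\rho}{200MS},\qquad\overline{B_{2\rho}}\subset D,\qquad\frac{\psi}{\psi(0)}\ge\frac12\ \text{ on }B_{2\rho}.$$

Set $U=\{\rho/2\le|x|\le2\rho\}$, $T_j=j\pi/\kappa$ and $T_*=S/\kappa$. Then $\Gamma T_*\le\ell/100$.

*The tube.* A curve $\gamma(t)=(0,0,\rho y(t))$ is an orbit of $\bar b$ when

$$\dot y=\rho^\nu(|y|^\nu-1)y+\kappa\nabla V(y).$$

Solve this backward from $y(T_*)=\tilde y(S)$. The unit sphere attracts in backward time, so $|y|=1+O(\kappa)$ on $[0,T_*]$. In the slow time $\sigma=\kappa t$, the direction $y/|y|$ solves the spherical gradient equation up to an error $O(\kappa)$. By Gronwall's inequality it converges to $\tilde y$ in $C^1[0,S]$. Consequently, on $[0,T_*]$,

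$$|y(t)-y^0(\kappa t)|\le\frac1{200MS},\qquad|\gamma(t)-\gamma(t')|\asymp\frac{|t-t'|}\ell.\tag{11}$$

Define widths and moving coordinates by

$$m_i(t)=\varepsilon^{M+1}\exp\int_0^t\alpha_i(\gamma)\quad(i=1,2),\qquad m_3(t)=\varepsilon\exp(\Gamma t),$$

$$X=(X_1,X_2,X')=\Big(\frac{x_1}{m_1(t)},\ \frac{x_2}{m_2(t)},\ \frac{x'-\rho y(t)}{m_3(t)}\Big).$$

We have $\varepsilon\le m_3\le\varepsilon^{0.99}$ on $[0,T_*]$. By (10) and (11),

$$\Big|\frac{\log m_{1,2}(t)}{\log\varepsilon}-(M+1\mp M\sin\kappa t)\Big|\le0.02\qquad(0\le t\le T_n).\tag{12}$$

In particular all three widths lie in $[\varepsilon^{2M+2},\varepsilon^{0.9}]$ up to time $T_n$. Let

$$\mathcal C=\{X:|X_1|\le1,\ |X_2|\le1,\ |X'|\le2\}.$$

**Lemma 3.** *There is $f\in\mathcal F'$ with the following properties.*

*(a) On $D$, the difference $\nabla u_f-\bar b$ is uniformly $o(1)$. It is $O(\varepsilon^{3M})$ where $x_3\ge\rho/10$.*

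*(b) For $1\le j\le n$, orbits of $\nabla u_f$ with $X(T_{j-1})\in\mathcal C$ satisfy $|X|\le C$ on $[T_{j-1},T_j]$. Up to an error $o(1)$ in $C^1(\mathcal C)$, the map $X(T_{j-1})\mapsto X(T_j)$ is*

$$X\mapsto\begin{cases}(X_1,\ X_2+4\sin\Lambda X_1,\ \mathcal L_jX'),&j\text{ odd},\\(X_1+4\sin\Lambda X_2,\ X_2,\ \mathcal L_jX'),&j\text{ even},\end{cases}$$

*where $\mathcal L_j$ is linear with norm at most one.*

*Proof.* Call a family of functions *tame* if each of its derivatives, including that of order zero, is bounded by a power of $\ell$. We describe the $j$th ripple for odd $j$. For even $j$, exchange the indices $1$ and $2$ and the sign of $\beta$.

By (11), $y_1$ has a zero $t_j\in(T_{j-1},T_j)$, and $|\cos\kappa t_j|\le1/(100MS)$. Then (12) gives

$$\varepsilon^{1.1}\le m_1(t_j)\le\varepsilon^{0.9},\qquad m_2(t_j)\le\varepsilon^{2M}.$$

Put $\lambda=\Lambda/m_1(t_j)$, so that $\varepsilon^{-1}\le\lambda\le\varepsilon^{-1.2}$.

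The rescaled field $\ell\,\bar b(\gamma(t_j)+\cdot/\ell)$ has size comparable to one at zero and has bounded derivatives of all orders. The flow-box theorem therefore gives a tame function $\Theta$, on a ball of radius $c/\ell$ about $\gamma(t_j)$, with

$$\bar b\cdot\nabla\Theta=0,\qquad|\nabla\Theta|\ge\tfrac12,$$

and with $\Theta=x_1$ on the hyperplane through $\gamma(t_j)$ normal to $\dot\gamma(t_j)$. By symmetry $\Theta$ is odd in $x_1$ and even in $x_2$. Hence $\Theta=x_1\vartheta$ with $\vartheta$ tame and $\bar b\cdot\nabla\vartheta=-\alpha_1\vartheta$.

Let $I_j$ be an interval of fixed length, centered at $t_j$, on which $\gamma$ stays in the concentric half ball. The widths vary by bounded factors on $I_j$, and there

$$|\nabla\Theta(\gamma(t))|=\vartheta(\gamma(t))=m_1(t_j)/m_1(t).\tag{13}$$

Let $\chi\ge0$ be a fixed radial bump, positive at its center, moved to $\gamma(t_j)$ and dilated to radius $c'/\ell$. By (11) we may take $c'$ so small that $|\gamma(t)-\gamma(t_j)|\ge2c'/\ell$ for $t\notin I_j$. Put

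$$k_0=|\nabla\Theta|^{-2}\big(\bar b\cdot\nabla\chi+(\alpha_2+g)\chi\big).$$

Using (13) and integrating by parts in time, we find

$$\int_{I_j}\frac{k_0(\gamma)}{m_2}\,dt=\int_{I_j}\frac{m_1^2}{m_1(t_j)^2\,m_2}\,\big((g+2\alpha_2-2\alpha_1)\chi\big)(\gamma)\,dt.$$

On $\gamma(I_j)$ we have $g+2\alpha_2-2\alpha_1=g-4\beta x_3=(d+\nu)\rho^\nu+O(1/\ell)$. So the integral is positive and comparable to $1/m_2(t_j)$. Let $a_j$ be four divided by this integral. Then $a_j\asymp m_2(t_j)$.

Define the differential operator

$$\mathcal Q=|\nabla\Theta|^{-2}\big(i\lambda^{-1}(2\nabla\Theta\cdot\nabla+\Delta\Theta)+\lambda^{-2}\Delta\big).$$

It preserves oddness in $x_2$, and

$$\Delta(e^{i\lambda\Theta}G)=-\lambda^2|\nabla\Theta|^2e^{i\lambda\Theta}(1-\mathcal Q)G.$$

We may therefore write $\sum_{l=0}^{M+3}\mathcal Q^l(x_2k_0)=x_2k$, where $\lambda(k-k_0)$ is tame. The ripple and its approximate potential are

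$$h_j=a_j\lambda^2x_2\chi\sin\lambda\Theta,\qquad v_j=a_jx_2\operatorname{Im}(ke^{i\lambda\Theta}).$$

Both are supported in $\operatorname{supp}\chi$. For each fixed $l$,

$$\|h_j\|_{C^l}+\|v_j\|_{C^{l+2}}\le\varepsilon^{2M-2l-4}.\tag{14}$$

Since $\Theta$ is a first integral and $\operatorname{div}\bar b=g$, we have $\operatorname{div}(h_j\bar b)=a_j\lambda^2|\nabla\Theta|^2x_2k_0\sin\lambda\Theta$. Hence

$$\Delta v_j+\operatorname{div}(h_j\bar b)=a_j\lambda^2|\nabla\Theta|^2\operatorname{Im}\big(e^{i\lambda\Theta}\mathcal Q^{M+4}(x_2k_0)\big).$$

This is $O(\varepsilon^{3M})$ in $C^1$. So is $\operatorname{div}(h_j\nabla v_j)$, by (14) and $M\ge14$.

Set $f=\bar f+\sum_jh_j$. It belongs to $\mathcal F'$ by (14). The $n$ supports are disjoint by (11), and they lie in $D\cap\{|x_3|\le C/\ell\}$. Thus $L_f(\bar u+\sum_jv_j)-g=O(\varepsilon^{3M})$ in $C^1$. Schauder's estimate gives

$$\Big\|u_f-\bar u-\sum_jv_j\Big\|_{C^2(\overline\Omega)}\le C\varepsilon^{3M}.\tag{15}$$

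This proves (a).

We next compute the motion for odd $j$, for $T_{j-1}\le t\le T_j$ and $|X|\le\ell$. Errors are measured in the $C^1$ norm with respect to $X$. In this norm every tame $G$ satisfies $G(x)=G(\gamma(t))+O(\varepsilon^{0.8})$.

The background contributes $(\alpha_i(x)-\alpha_i(\gamma))X_i=O(\varepsilon^{0.7})$ to $\dot X_i$. The derivatives of $\bar b'$ in $x_1$ and $x_2$ vanish on $\gamma$. So the background contributes $(\partial_{x'}\bar b'(\gamma)-\Gamma)X'$ to $\dot X'$, with a quadratic remainder of size $O(\ell^2\varepsilon^{1.8}/m_3)=O(\varepsilon^{0.7})$. The error in (15) contributes $O(\varepsilon^{M-2})$ to each equation.

Among the ripples only $v_j$ is met, and only for $t\in I_j$. By (14) its contribution to $\dot X_1$ and $\dot X'$ is $O(\varepsilon)$. Its contribution to $\dot X_2$ is

$$\frac{a_j}{m_2}\operatorname{Im}(ke^{i\lambda\Theta})+a_jX_2\,\partial_{x_2}\operatorname{Im}(ke^{i\lambda\Theta}).$$

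The second term is $O(\varepsilon)$. In the first, $k=k_0(\gamma)+O(\varepsilon^{0.8})$, and (13) gives

$$\lambda\Theta=\Lambda X_1\,\vartheta(x)/\vartheta(\gamma)=\Lambda X_1+O(\varepsilon^{0.7}).$$

We conclude that, up to $O(\varepsilon^{1/2})$ in $C^1$,

$$\dot X_1=0,\qquad\dot X_2=\dot{\mathcal K}(t)\sin\Lambda X_1,\qquad\dot X'=(\partial_{x'}\bar b'(\gamma)-\Gamma)X'.$$

Here $\mathcal K(t)=\int_{T_{j-1}}^ta_jk_0(\gamma)/m_2$ is bounded, and $\mathcal K(T_j)=4$.

Replace $X_2$ by $X_2-\mathcal K(t)\sin\Lambda X_1$. This removes the sine term and leaves an error $O(\Lambda^2\varepsilon^{1/2})$ in $C^1$. The remaining linear system is nonexpanding by the choice of $\Gamma$, and the time interval has length $O(\ell)$. By Gronwall's inequality the orbits stay bounded, and the time map is within $O(\ell\Lambda^2\varepsilon^{1/2})$ of the linear one in $C^1$. Undoing the substitution costs at most a factor $C\Lambda^2$. Since $\ell\Lambda^4\varepsilon^{1/2}\to0$, part (b) follows. □

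After the last fold, the coordinate $X_1$ decides how long an orbit remains near the center.

**Lemma 4.** *For this $f$, consider orbits of $\nabla u_f$ with $X(T_j)\in\mathcal C$ for $0\le j\le n$. If one has $X_1(T_n)\in[\frac12,1]$ and another has $X_1(T_n)\in[\varepsilon,2\varepsilon]$, then the values of $w_f$ at their starting points differ by at least $c\ell$.*

*Proof.* Follow such an orbit $x(t)$ with $X_1(T_n)=\xi\in[\varepsilon,1]$. Fix a small constant $x_*\le\rho/10$. Let $t^\sharp$ be the first time after $T_n$ at which

$$x_1=x_*,\qquad\text{or}\qquad|x_2|+|x'-\rho y|=\rho/10,\qquad\text{or}\qquad t=T_*.$$

We show that the first alternative occurs.

On $[T_n,T_*]$ we have $y_1\ge1/5$. So on $[T_n,t^\sharp]$ the orbit lies in $B_{2\rho}\cap\{x_3\ge\rho/10\}$, where $\alpha_1\ge2\Gamma$ and $\alpha_2\le0$. By (12), $x_1(T_n)\ge\varepsilon^{M+3}$ and $|x_2(T_n)|\le\varepsilon^M$. Lemma 3(a) then gives

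$$\dot x_1/x_1=\alpha_1(x)+O(\varepsilon)\ge\Gamma,\qquad|x_2|\le\varepsilon,\qquad\frac d{dt}|x'-\rho y|\le\Gamma|x'-\rho y|+C(x_1^2+\varepsilon^2).$$

Since $x_1^2$ grows at rate at least $2\Gamma$, it follows that $|x'-\rho y|\le C(\varepsilon^{0.9}+x_1^2)$. For small $x_*$ this excludes the second alternative.

These bounds and Lemma 3(b) also give

$$\int_0^{t^\sharp}|x(t)-\gamma(t)|\,dt\le C.\tag{16}$$

Hence $x_1(t)\asymp\xi m_1(t)$ on $[T_n,t^\sharp]$. On the other hand,

$$\log m_1(T_*)\ge-(M+2)\ell+\frac{\beta\rho}5\cdot\frac{10}\kappa=(3M-2)\ell.$$

So $\xi m_1(T_*)\to\infty$, which excludes the third alternative. Therefore $x_1(t^\sharp)=x_*$ and

$$\log m_1(t^\sharp)=\log(1/\xi)+O(1).\tag{17}$$

The remaining time in $D$ is bounded. Indeed, $\nabla u_f$ converges uniformly on $D$ to the field (10) with $\kappa=0$. For that field, $\{x_1\ge x_*,\ x_2=0,\ x_3\ge0\}$ is forward invariant, and $\dot x_1\ge\rho^\nu x_1$ on it. Orbits from this set thus cross $\partial D$ transversally within a bounded time. The point $x(t^\sharp)$ is within $\varepsilon$ of this set, so continuous dependence gives the claim.

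With (16) we obtain

$$w_f(x(0))=\int_0^{t^\sharp}\psi(\gamma(t))\,dt+O(1).$$

The derivative of $\log m_1$ is bounded. By (17), the times $t^\sharp$ of the two orbits in the statement therefore differ by at least $c\ell$. Since $\psi(\gamma)/\psi(0)\ge1/2$, the lemma follows. □

*Proof of Proposition 2.* For $i=1,2$, call a curve in $\mathcal C$ an *$i$-curve* if it is a $C^1$ graph over $X_i\in[-1,1]$ with slope at most one.

Apply the map of Lemma 3(b), with $j$ odd, to a $1$-curve. The interval $[-\frac12,\frac12]$ contains at least $\Lambda/10$ disjoint intervals of the form $|\Lambda X_1-2\pi l|\le\pi/3$ with $l\in\mathbb Z$. On each of them $4\sin\Lambda X_1$ runs from $-2\sqrt3$ to $2\sqrt3$. The new coordinate $X_2$ therefore covers $[-1,1]$, with derivative in $[\Lambda,5\Lambda]$. The other new coordinates have bounded derivatives, and $|X_1|$ and $|X'|$ increase by at most $o(1)$. So a subarc over each interval is mapped onto a $2$-curve, as long as $|X'|$ stays below two. For even $j$ the indices are exchanged.

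Start at time zero from a segment $X_1\in[-1,1]$, with $|X_2|\le1$ and $|X'|\le1$ fixed. Then $|X'|\le1+o(1)$ through all $n$ steps. As $n$ is even, the segment contains at least $(\Lambda/10)^n$ disjoint intervals that are mapped onto $1$-curves at time $T_n$. On each of them, $X_1(T_n)$ covers $[-1,1]$ with derivative at most $(5\Lambda)^n$. Each therefore has two subintervals, of length at least $\varepsilon(5\Lambda)^{-n}$, on which $X_1(T_n)$ lies in $[\frac12,1]$ and in $[\varepsilon,2\varepsilon]$ respectively.

By Lemma 4, any value of $w_f$ on the first subinterval differs by at least three from any value on the second. The interval containing them has Euclidean length at most $2m_1(0)\Lambda^{-n}$, so $\tilde w$ varies by at most one on it. Hence $|w_f-\tilde w|\ge1$ throughout one of the two subintervals.

Summing over the intervals gives $\int_{-1}^1|w_f-\tilde w|\,dX_1\ge50^{-n}\varepsilon$. Now integrate over $X_2$ and $X'$. All the segments lie in $U$, and the Jacobian of the coordinates at time zero is $\varepsilon^{2M+d}$. This proves the proposition. □

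## 5 The nonlinear experiment on the full ball

It remains to prove that $\mathfrak R_N\le C\omega_N$ with $\omega_N=\omega(N^{-1/2})$. This is the upper bound in both theorems. We use the pilot and one-step correction of [5, §4.3], also used in [10]. The correction now comes from Proposition 1 by duality.

By that proposition and homogeneity, every $q\in\mathcal F$ and $h\in H^s$ satisfy

$$\Big|\int h\psi\Big|\le C\omega_N\big(\|h\|_{H^s}+\sqrt N\|A_qh\|_2\big).$$

Apply the Hahn–Banach theorem to the graph of $A_q$ in $H^s\times L^2$. It gives $z_q\in L^2$ such that

$$\|z_q\|_2\le C\sqrt N\,\omega_N,\qquad\Big|\int h\psi-\langle A_qh,z_q\rangle\Big|\le C\omega_N\|h\|_{H^s}\quad(h\in H^s).\tag{18}$$

Adding and subtracting an independent white noise turns $Y$ into independent observations $Y_1$ and $Y_2$ of noise level $\sqrt{2/N}$. Consider trigonometric polynomials of degree at most $m$ on a cube containing $\overline\Omega$ in its interior. Their restrictions form a subspace of $L^2(\Omega)$ of dimension $O(m^d)$, which approximates each $u_f$ within $Cm^{-s-1}$. Project $Y_1$ onto this subspace with $m\asymp N^{1/(2s+d+2)}$.

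Fix a dense sequence in $\mathcal F$. Let $q$ be its first element whose potential minimizes the distance to this projection up to $1/N$. Then $\delta=\|u_f-u_q\|_2$ satisfies

$$(\mathbb E_f\delta^2)^{1/2}\le CN^{-(s+1)/(2s+d+2)}.\tag{19}$$

Define

$$\widehat\Phi=\int q\psi+\langle Y_2-u_q,z_q\rangle.$$

This is measurable because $q$ takes countably many values. Put $h=f-q$. By (8) and (18),

$$\mathbb E_f\Big[\,\Big|\widehat\Phi-\int f\psi\Big|\ \Big|\ Y_1\Big]\le C\omega_N\big(1+\sqrt N\,\delta\|h\|_{C^1}\big).$$

Inequality (8) also gives $\|A_qh\|_2\le C\delta$. Applying (1) to a fixed multiple of $h$, we get

$$\delta\|h\|_{C^1}\le C\delta^{1+(s-1-d/2)/(s+p)}.$$

The exponent is less than two. By (19) and Jensen's inequality, the expectation of this quantity is $O(N^{-1/2})$ provided that

$$\frac{s+1}{2s+d+2}\Big(1+\frac{s-1-d/2}{s+p}\Big)\ge\frac12.$$

This condition is equivalent to $2s(s-d)\ge d(p+1)+2$, which holds for $s\ge d+p$. The risk of $\widehat\Phi$ is therefore at most $C\omega_N$, uniformly on $\mathcal F$. Averaging over the auxiliary noise gives a function of $Y$ with no larger risk. Together with the lower bounds of Section 3, this proves Theorems 1 and 2. □

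## References

[1] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR Izv. 7 (1973), 345–356.

[2] R. J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98 (1989), 511–547.

[3] K. Ito and K. Kunisch, *On the injectivity and linearization of the coefficient-to-solution mapping for elliptic boundary value problems*, J. Math. Anal. Appl. 188 (1994), 1040–1066.

[4] T. Kato and G. Ponce, *Commutator estimates and the Euler and Navier–Stokes equations*, Comm. Pure Appl. Math. 41 (1988), 891–907.

[5] Y. Liu, X. Chang and Q. Hu, *Minimax estimation of linear functionals in the Darcy inverse problem*, preprint, arXiv:2611.01290 (2026).

[6] S. Newhouse, *Topological entropy and Hausdorff dimension for area preserving diffeomorphisms of surfaces*, Astérisque 51 (1978), 323–334.

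[7] R. Nickl and G. Paternain, *On some information-theoretic aspects of non-linear statistical inverse problems*, Proceedings of the International Congress of Mathematicians 2022, EMS Press; arXiv:2107.09488.

[8] R. T. Pierrehumbert, *Tracer microstructure in the large-eddy dominated regime*, Chaos Solitons Fractals 4 (1994), 1091–1110.

[9] G. R. Richter, *An inverse problem for the steady state diffusion equation*, SIAM J. Appl. Math. 41 (1981), 210–221.

[10] S. Schubr, *Sharp inference rates at a power-law degenerate Darcy minimum*, preprint, November 23, 2026.
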